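# How Fast Can Continual Federated Learning Forget? Lower Bounds for Buffers of Taylor Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual Federated Learning (CFL) handles time-evolving data by training on the current objective together with stored approximations of earlier ones. Its regularization variant keeps the most recent second-order Taylor expansions in a buffer. The known guarantee contains a residual error caused by these approximations. Taylor expansions become exact as the iterates settle, so one may hope that a long buffer, or well-chosen weights, would remove the residual.

We determine how far this hope is justified. We give one smooth, strongly convex function of one variable on which a first-in-first-out buffer oscillates forever, whatever its size, without any noise or drift. We then allow all weights that decrease with age. Among those that converge at condition number $\kappa$ with a buffer of size $m$, the smallest factor multiplying the drift variance is $\Theta(\min\{1,\log\kappa/m\})$. Among finite buffers, only the memoryless rule converges for every $\kappa$. In contrast, every mixture of exponential discounts converges for every $\kappa$, and a large buffer converges if it evicts at random.

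## 1 Introduction

In Federated Learning (FL), clients train a shared model on data that stays on their devices. That data changes over time, and old data often cannot be kept. Guo, Lin and Tang (2021) proposed Continual Federated Learning (CFL) for this situation. In each round, CFL minimizes a weighted sum of the current objective and approximations of past objectives.

Their analysis identifies one benefit and one cost of memory. Weights $p_k$ multiply the variance of the time drift by $\sum_k p_k^2$, which favors spreading the weight over many rounds. The gradient error of the approximations, called the *information loss*, leaves a residual in the final accuracy. They treat this loss as a given constant.

For their regularization method, however, the information loss depends on the algorithm's own trajectory. The method stores second-order Taylor expansions, and their implementation keeps the latest 40. The loss of an expansion is at most proportional to the distance traveled since it was stored. If the data stops changing, the iterates and the loss might therefore settle together. This would improve the guarantee to one with no residual, and a larger buffer would give more variance reduction at no cost.

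We show that the information loss can instead sustain itself, and we find the price of preventing this. Our contributions are as follows.

- **No buffer size is large enough.** On one fixed function, a buffer with equal weights is no better than its initial model in at least 99% of the rounds, for every buffer size $m\ge2$. The example also applies to the Newton-type incremental method with unit steps, for any number of components.
- **A tight bound over all decreasing weights.** Convergence at condition number $\kappa$ forces $\sum_kp_k^2=\Omega(\min\{1,\log\kappa/m\})$. Truncated exponential weights attain this bound.
- **Safe and unsafe ways to forget.** Every nontrivial finite buffer with decreasing weights has a cycle for some $\kappa$, however small its past weights are. Mixtures of exponentials, including power laws, always converge. Random eviction converges once $m\ge24\kappa^4$.

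## 2 Related Work

### 2.1 Federated Learning

FedAvg (McMahan et al., 2017) and its variance-reduced successors (Karimireddy et al., 2020) are usually analyzed with fixed client objectives. Marfoq et al. (2023) study clients with finite caches of streaming samples. Dorn et al. (2026) study optimal client-specific windows under drift. Those memories hold samples, whose losses can be evaluated exactly at any new model. The feedback between the trajectory and the stored approximations does not arise there.

### 2.2 Continual Learning and Incremental Newton Methods

Quadratic approximations of past tasks underlie elastic weight consolidation (Kirkpatrick et al., 2017) and online Laplace approximation (Ritter et al., 2018). Exponential discounting of such approximations appears in Bertsekas (1996) and Schwarz et al. (2018). Yin et al. (2020) prove a convex guarantee whose residual depends on the distances to the expansion points. They also show that a single step can increase the true loss. Hu and Duan (2026) obtain non-convergence under persistent data poisoning. In our examples the objective stays fixed.

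The closest algorithms come from finite-sum optimization. The Newton-type incremental method (NIM) of Rodomanov and Kropotov (2016) replaces Taylor expansions cyclically. They prove local superlinear convergence with unit steps and global convergence with small steps. Kovalev et al. (2019) replace expansions at random and prove local convergence. Gürbüzbalaban et al. (2015) obtain global convergence for a method that accumulates all past Hessians.

Newton's method, which corresponds to a buffer of size one, is well known to cycle. For first-order surrogates, on the other hand, having sufficiently many components relative to $\kappa$ makes aggressive steps safe (Mairal, 2015). We know of no earlier counterexample for Taylor buffers that holds for all sizes at a fixed condition number, and of no lower bound over their weights.

Our use of cycles follows work on the heavy-ball method. Lessard et al. (2016) use a piecewise quadratic function, and Goujaud et al. (2023) interpolate symmetric cycles. Our positive result for mixtures uses the renewal decomposition of Kaluza (1928), together with a Lyapunov function of the kind used for delay equations by Levin and Nohel (1964).

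### 2.3 Continual Federated Learning

We take the formulation, the information loss and the variance factor from Guo et al. (2021). Their Theorem 4.1 guarantees convergence up to a residual. Their Lemma B.3 bounds the information loss of Taylor expansions, and their Appendix C describes the buffer. Our lower bounds concern whether a residual can be avoided when such a buffer is used.

## 3 CFL with Taylor Memory

### 3.1 Formulation

We consider one client, or equivalently several identical clients, and let each round be solved exactly. Round $t\ge1$ receives an objective $f_t$ and computes

$$
\omega_t=\arg\min_{\omega\in\mathbb R^d}\Big[p_0f_t(\omega)+\sum_{k\ge1}p_k\tilde f_{t-k}(\omega)\Big]. \tag{1}
$$

The *rule* $p=(p_k)_{k\ge0}$ assigns nonnegative weights by age, with $\sum_kp_k=1$. It is *monotone* if $p_0\ge p_1\ge\cdots$. It has *buffer size* $m$ if $p_k=0$ for $k>m$. The rule $p_0=1$ is FedAvg with exact local solves.

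We write $\mathrm{FIFO}(m,c)$ for the rule with buffer size $m$ and $p_0:p_1:\cdots:p_m=c:1:\cdots:1$. Three choices of $c$ are of interest:

- $c=1$ gives equal weights.
- $c=0$ gives NIM with unit steps and $m$ components.
- $c=1+mR^2/D^2$ gives the weights that Guo et al. prescribe for $m$ past rounds, information loss $R$ and drift $D$.

### 3.2 Approximation and Information Loss

After round $s$, the learner stores the expansion of $f_s$ at the *anchor* $\omega_s$:

$$
\tilde f_s(\omega)=f_s(\omega_s)+\langle\nabla f_s(\omega_s),\omega-\omega_s\rangle+\tfrac12(\omega-\omega_s)^\top\nabla^2f_s(\omega_s)(\omega-\omega_s).
$$

Its information loss is $\Delta_s=\nabla f_s-\nabla\tilde f_s$. If all objectives equal $f$, the optimality condition of (1) reads

$$
\nabla f(\omega_t)=\sum_{k\ge1}p_k\Delta_{t-k}(\omega_t).
$$

For strongly convex $f$, the method therefore converges to the minimizer exactly when the weighted information loss tends to zero.

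### 3.3 Time Drift and the Variance Factor

**Definition 3.1 (Variance factor).** The variance factor of a rule is $V(p)=\sum_kp_k^2$.

This is the factor multiplying $D^2$ in the analysis of Guo et al. It also describes the error exactly in the simplest case. Let $f(\omega)=\frac\mu2\|\omega\|^2$ and $f_t=f+\langle\xi_t,\cdot\rangle$, with independent centered $\xi_t$ and $\mathbb E\|\xi_t\|^2=D^2$. Once the buffer is full, $\omega_t=-\mu^{-1}\sum_kp_k\xi_{t-k}$, so

$$
\mathbb E f(\omega_t)-\min f=\frac{D^2}{2\mu}V(p). \tag{2}
$$

### 3.4 Assumptions

We ask only that a rule converge after the data has stopped changing.

**Assumption 1 (Fixed objective).** For all $t\ge1$ we have $f_t=f$, where $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. Its minimizer is $\omega^*$ and its minimum is $f^*$.

**Assumption 2 (Initial memory).** The functions $\tilde f_s$, $s\le0$, are quadratics with Hessians between $\mu I$ and $LI$. Their minimizers form a bounded set.

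**Definition 3.2 (Stability).** A rule is *$\kappa$-stable* if $\omega_t\to\omega^*$ in every dimension, whenever Assumptions 1 and 2 hold with $L/\mu\le\kappa$.

## 4 Theoretical Results

Table 1 collects the results. All proofs are in Appendix B. We have not optimized the numerical constants.

| Memory | Convergence | Variance factor |
|---|---|---|
| FedAvg | every $\kappa$ | $1$ |
| FIFO, equal weights, any $m\ge2$ | fails at $\kappa=5000$ | $1/(m+1)$ |
| Best $\kappa$-stable monotone buffer | the given $\kappa$ | $\Theta(\min\{1,\log\kappa/m\})$ |
| Any finite monotone buffer except FedAvg | fails for some $\kappa$ | $V(p)$ |
| Mixture of exponential discounts | every $\kappa$ | $V(p)$ |
| Random eviction | when $m\ge24\kappa^4$ | $1/m$ |

*Table 1: Convergence of CFL with Taylor memory.*

### 4.1 Non-convergence of FIFO Buffers of Every Size

**Theorem 4.1 (One function for all buffer sizes).** There is an even $C^\infty$ function $f:\mathbb R\to\mathbb R$, satisfying Assumption 1 with $L/\mu\le5000$, that has the following property. Let $m\ge1$ and $0\le c\le m/2$ be integers. Run $\mathrm{FIFO}(m,c)$ with every initial entry equal to the expansion of $f$ at $\omega_0=-1/2$. Then $\omega_t>1$ infinitely often, $\omega_t<-1$ infinitely often, and

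$$
\liminf_{T\to\infty}\frac1T\,\#\{1\le t\le T: f(\omega_t)\ge f(\omega_0)\}\ge0.99 .
$$

The same holds if each $\omega_t$ only makes the derivative of the objective in (1) at most $10^{-4}$ in absolute value.

The function is a shallow valley between two steep walls. An expansion taken inside a wall acts as a stiff spring that holds the model near that wall. While the model is held, the buffer fills with low-curvature expansions that all point across the valley. When the last springs are evicted, these expansions push the model into the opposite wall, and the process repeats.

**Remark 4.2.** The initial memory is also what an earlier quadratic objective would leave behind. Thus a single change in the data can start an oscillation that persists after all old entries have been evicted. The tolerance in the theorem covers inexact local solves, or arbitrary drift $f_t(\omega)=f(\omega)+\xi_t\omega$ with $|\xi_t|\le10^{-4}$. Since $d=1$, diagonal and full Hessians coincide. The theorem concerns the model held in each round, and makes no claim about averages of iterates.

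### 4.2 The Best Variance Reduction of a Stable Buffer

One may try to prevent the sudden release by tapering the weights. The next theorem shows how much tapering is required. Let $V^*(m,\kappa)$ be the infimum of $V(p)$ over monotone $\kappa$-stable rules with buffer size $m$.

**Theorem 4.3 (Optimal variance factor).** For all $m\ge1$ and $\kappa\ge2$,

$$
10^{-10}\min\Big\{1,\frac{\log\kappa}{m}\Big\}\le V^*(m,\kappa)\le\min\Big\{1,\frac{6\log\kappa}{m}\Big\}.
$$

The lower bound holds even if stability is required only for $C^\infty$ functions of one variable. The upper bound is achieved by FedAvg or by the weights $p_k\propto\rho^k$, $0\le k\le m$, where $\rho^{m+1}=(2\kappa)^{-3/2}$.

**Remark 4.4.** Consider drift of the form $f_t=f+\langle\xi_t,\cdot\rangle$, with independent centered $\xi_t$ of variance at most $D^2$. A rule that is not $\kappa$-stable has unbounded worst-case asymptotic error: take $\xi_t=0$ and rescale its counterexample to $\lambda^2f(\cdot/\lambda)$. A stable rule incurs the error (2) on quadratics. Hence every monotone Taylor buffer has worst-case asymptotic error

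$$
\Omega\Big(\frac{D^2}{\mu}\min\Big\{1,\frac{\log\kappa}{m}\Big\}\Big).
$$

Storing the same objectives exactly, with equal weights, gives error at most $D^2/(2\mu(m+1))$, because $\nabla f(\omega_t)$ is then minus the average drift. Our matching upper bound is for the variance factor. We do not claim that (2) bounds the error under drift for nonquadratic $f$.

### 4.3 Stability for Every Condition Number

The examples above need the current weight to be at most a constant. In higher dimension, no dominance of the current round makes a finite buffer safe for all $\kappa$. Sufficiently gradual forgetting is safe for all $\kappa$.

**Theorem 4.5 (Finite and infinite memory).**

(a) Let $p$ be monotone with buffer size $m\ge1$ and $p_m>0$. There are a $C^\infty$ function on $\mathbb R^{2m+1}$ and an initial memory, satisfying Assumptions 1 and 2, for which the iterates have least period $2m+1$.

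(b) Let $p_k=\int\rho^k\,\nu(d\rho)$ be a rule, where $\nu$ is a nonnegative measure on $[0,1)$ and $0^0=1$. Then $p$ is $\kappa$-stable for every $\kappa$.

**Remark 4.6.** Part (a) covers the weights of Guo et al. on a finite buffer, for every finite ratio $R/D$. Part (b) covers exponential discounting with any additional weight on the current round. It also covers the power laws $p_k\propto(k+1)^{-\alpha}$ with $\alpha>1$. Infinite memory alone is not enough. By Lemma B.2, a monotone rule with $p_0+p_1\le10^{-4}$ fails for some $\kappa$ if it decays faster than every exponential.

### 4.4 Discussion: Random Eviction

The lower bounds use the fact that an entry's weight is determined by its age. Consider instead a buffer of $m$ entries with the following update. Each round deletes a uniformly random entry, minimizes the sum of $f$ and the remaining entries, and stores the expansion at the new point. This is the replacement scheme of Kovalev et al. (2019), with the current objective kept exact. All $m$ terms have equal weight.

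**Proposition 4.7 (Random eviction).** Let Assumption 1 hold, let $\kappa=L/\mu$, and let $m\ge24\kappa^4$. From any initial buffer of expansions of $f$,

$$
\mathbb Ef(\omega_t)-f^*\le C_0\Big(1-\frac1{2\kappa m}\Big)^t,
$$

where $C_0$ depends only on $f$ and the initial buffer.

On the function of Theorem 4.1, a sufficiently large buffer therefore converges if it deletes a random entry and oscillates if it deletes the oldest one.

## 5 A Worked Example

The smallest equal-weight case of Theorem 4.1, $m=2$ and $c=1$, can be followed by hand. Ignoring a smoothing of width $10^{-7}$, the function satisfies

$$
f'(y)=0.201y+1+1000(y-1)_+\qquad\text{for }y\ge\tfrac12 .
$$

Both initial entries have derivative $0.201y-1$.

| Round | Equation for $y=\omega_t$ | $\omega_t$ |
|---|---|---|
| 1 | $0.603y-1+1000(y-1)=0$ | $1.0004$ |
| 2 | $0.603y+1+1000(y-1)=0$ | $0.9984$ |
| 3 | $0.603y+3+1000(y-1)=0$ | $0.9964$ |

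In round 4, the spring stored in round 1 has left, and both entries have derivative $0.201y+1$. This is the mirror image of the initial buffer. The next three iterates are $-1.0004$, $-0.9984$ and $-0.9964$, and the period is six.

## 6 Conclusion and Future Work

A residual error in CFL with a Taylor buffer can persist without noise, drift or Hessian error, and enlarging the buffer does not remove it. Monotone weights can remove it, at a cost in variance reduction of order $\min\{m,\log\kappa\}$.

Three questions remain open. We do not know whether Theorem 4.3 extends to non-monotone or negative weights. We have not determined the smallest condition number at which long FIFO buffers fail. We also do not know the smallest buffer size for which random eviction converges.

## References

- D. P. Bertsekas. Incremental least squares methods and the extended Kalman filter. *SIAM J. Optim.*, 1996.
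- Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, A. Gasnikov. Beyond aggregate drift: Optimal client-specific windows in federated learning. arXiv:2610.15543, 2026.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- Y. Guo, T. Lin, X. Tang. Towards federated learning on time-evolving heterogeneous data. arXiv:2112.13246, 2021.
- M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. A globally convergent incremental Newton method. *Math. Program.*, 2015.
- Y. Hu, L. Duan. Theory of continual learning against data poisoning attacks. arXiv:2606.29841, 2026.
- T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.*, 1928.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
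- D. Kovalev, K. Mishchenko, P. Richtárik. Stochastic Newton and cubic Newton methods with simple local linear-quadratic rates. arXiv:1912.01597, 2019.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- J. J. Levin, J. A. Nohel. On a nonlinear delay equation. *J. Math. Anal. Appl.*, 1964.
- J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.
- O. Marfoq, G. Neglia, L. Kameni, R. Vidal. Federated learning for data streams. arXiv:2301.01542, 2023.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- H. Ritter, A. Botev, D. Barber. Online structured Laplace approximations for overcoming catastrophic forgetting. *NeurIPS*, 2018.
- A. Rodomanov, D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. *ICML*, 2016.
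- J. Schwarz et al. Progress & compress: A scalable framework for continual learning. *ICML*, 2018.
- D. Yin, M. Farajtabar, A. Li, N. Levine, A. Mott. Optimization and generalization of regularization-based continual learning: A loss approximation viewpoint. arXiv:2006.10974, 2020.

## Appendix A: Techniques

Throughout, we identify quadratics that differ by a constant.

**Lemma A.1 (Optimality).** For $t\ge1$, the iterate $\omega_t$ minimizes the quadratic $\sum_{k\ge0}p_k\tilde f_{t-k}$.

*Proof.* Substitute $\nabla\tilde f_t(\omega_t)=\nabla f_t(\omega_t)$ in the optimality condition of (1). ∎

We next define the one-dimensional examples. Fix $0<\varepsilon\le\frac12$, $K\ge10$ and $0<\eta\le\frac1{10}$. Choose two $C^\infty$ functions:

- $\sigma$ is odd, $0\le\sigma'\le3$, and $\sigma=1$ on $[\frac12,\infty)$.
- $\psi$ vanishes on $(-\infty,0]$, $\psi'$ is nondecreasing, and $\psi'=1$ on $[\eta,\infty)$.

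Define the even function $f$ by $f(0)=0$ and

$$
f'(y)=\varepsilon y+\sigma(y)+K\psi(y-1)-K\psi(-y-1). \tag{3}
$$

Then $\varepsilon\le f''\le\varepsilon+K$ and $\omega^*=0$. Let $v_s$ be the tangent line of $\sigma$ at $\omega_s$. It satisfies $|v_s(y)|\le6$ for $|y|\le1+\eta$. If $|\omega_s|\ge\frac12$, it is the constant $\operatorname{sign}\omega_s$. Call an anchor *stiff* if $\omega_s\ge1+\eta$.

**Lemma A.2 (Expansions of the example).**

(a) Every anchor satisfies $\tilde f_s'(-1)\le v_s(-1)+K\eta$.

(b) If $\omega_s\ge-1$ and $y\in\{1,1+\eta\}$, then $|\tilde f_s'(y)-\varepsilon-v_s(1)|\le2K\eta$. For these $y$, also $|f'(y)-\varepsilon-1|\le2K\eta$.

(c) If $\omega_s\ge-1$, then $\tilde f_s'(\frac12)\le\frac\varepsilon2+v_s(\frac12)$. For a stiff anchor, the right side can be lowered by $K/2$.

(d) Every anchor satisfies $|\tilde f_s'(y)|\le3K$ for $|y|\le1+\eta$.

*Proof.* For $x\ge0$ we have $0\le x\psi'(x)-\psi(x)\le\eta\psi'(x)$. So the tangent of $\psi$ at $x$ has the form $z\mapsto\theta(z-h)$, with $\theta=\psi'(x)\in[0,1]$ and $h\in[0,\eta]$. Consequently

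$$
\tilde f_s'(y)=\varepsilon y+v_s(y)+
\begin{cases}
K\theta_s(y-1-h_s),&\omega_s>1,\\
0,&|\omega_s|\le1,\\
K\theta_s(y+1+h_s),&\omega_s<-1,
\end{cases}
$$

where $\theta_s\in[0,1]$, $h_s\in[0,\eta]$, and $\theta_s=1$ for a stiff anchor. Each claim follows by substitution. ∎

In the proofs that use (3), the initial memory consists of expansions at $\omega_s=-\frac12$ for $s\le0$. We locate $\omega_t$ through the sign of the strictly increasing function

$$
\Phi_t(y)=p_0f'(y)+\sum_{k\ge1}p_k\tilde f_{t-k}'(y).
$$

## Appendix B: Proofs of the Theoretical Results

### B.1 Proof of Theorem 4.1

Use (3) with $\varepsilon=0.201$, $K=1000$ and $\eta=10^{-7}$. Then $(\varepsilon+K)/\varepsilon<5000$. In this proof we multiply $\Phi_t$ by $c+m\le1.5m$, so that each buffer entry has weight one. The tolerance becomes $|\Phi_t(\omega_t)|\le1.5\cdot10^{-4}m$.

Put $\ell=\lfloor m/100\rfloor$. Call a round *left-loaded* if all $m$ anchors in its buffer are at most $-\frac12$, and all except possibly the oldest $\ell$ are at least $-1$. Define *right-loaded* by reflection. Round 1 is left-loaded. We show that every left-loaded round $t_0$ is followed by a right-loaded one.

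**Step 1: Crossing.** Call $t_0,\dots,t_0+\ell-1$ the crossing rounds. In each of them, Lemma A.2(a) gives

$$
\Phi_t(-1)\le-(m-\ell)+6\ell+mK\eta<-m/2,
$$

so $\omega_t>-1$. At round $t_0+\ell$, every anchor in the buffer is therefore at least $-1$.

**Step 2: Entering and leaving the wall.** Give round $t_0+\ell+i$ the index $i\ge0$. Let $i_*$ be the first index whose iterate is below $\frac12$, with $i_*=\infty$ if there is none.

For $i\le\min\{i_*,m-\ell\}$, the buffer contains $i$ later anchors that are at least $\frac12$, the $\ell$ crossing anchors, and $m-\ell-i$ earlier anchors in $[-1,-\frac12]$. By Lemma A.2(b), for $y\in\{1,1+\eta\}$,

$$
|\Phi_t(y)-(2i-B)|\le3\cdot10^{-4}m,\qquad
B=m-c-\ell-(c+m)\varepsilon-\sum_{s\text{ crossing}}v_s(1).
$$

The bounds on $c$, $\ell$ and $v_s$ give $m/8\le B\le0.85m$. Allowing for the tolerance, we obtain two implications:

- If $2i-B\le-m/2000$, the new anchor is stiff.
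- If $2i-B\ge m/2000$, the new anchor is below $1$.

For $m-\ell<i\le i_*$, we have $\Phi_t(1)\ge m-7\ell-3\cdot10^{-4}m>m/2$. These anchors are also below $1$.

Thus the indices $0,\dots,I$ are stiff, where $I=\lfloor B/2-m/4000\rfloor$. In particular $i_*>I$ and $I+1>m/17$. They are followed by at most $\lceil m/2000\rceil$ *undecided* indices, those with $|2i-B|<m/2000$. All subsequent anchors up to $i_*$ are below $1$.

If $m<100$, there are no undecided indices. Indeed, $\ell=0$ in this case, so $2i-B$ is a multiple of $\frac15$ plus $(c+m)/1000$. The latter lies in $[m/1000,0.15)$. Hence $|2i-B|\ge\min\{m/1000,0.05\}\ge m/2000$.

**Step 3: Release.** The index $i_*$ is finite. Otherwise all anchors in the buffer would eventually lie in $[\frac12,1]$, giving $\Phi_t(\frac12)\ge m$ and an iterate below $\frac12$.

Suppose that $n$ of the indices $0,\dots,I$ remain in the buffer at index $i_*$. Since that iterate is below $\frac12$, Lemma A.2(c) gives

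$$
-1.5\cdot10^{-4}m\le\Phi_t(\tfrac12)\le(c+m)(1+\tfrac\varepsilon2)+5\ell-500n .
$$

It follows that $n<m/250<I+1$. So index $0$ has been evicted, and every anchor in the buffer is at least $\frac12$.

An anchor above $1$ must be one of these $n$ anchors or an undecided one. Those are the oldest entries in the buffer. Their number is

- zero if $m<100$,
- at most one if $100\le m\le250$,
- at most $m/250+m/2000+1\le m/100$ if $m>250$.

In each case it is at most $\ell$, so this round is right-loaded.

By symmetry, the argument repeats forever. Each passage consists of $\ell\le m/100$ crossing rounds followed by $i_*>m$ rounds with $|\omega_t|\ge\frac12$. In the latter rounds, $f(\omega_t)\ge f(\omega_0)$. ∎

### B.2 Rules with Rapidly Decaying Tails

Set $\delta=10^{-4}$, $A=2000$ and $W(k)=\sum_{j\ge k}p_j$. In this subsection, $p$ is monotone and $b\ge1$ is an integer with

$$
p_0+\dots+p_b\le\delta. \tag{4}
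$$

Any $b$ consecutive weights then sum to at most $\delta$.

We need two ages. The first, $\tau$, lies where the weights are nearly constant, and it determines when the iterate leaves the wall. The second, $r$, lies where the tail drops sharply, and it determines when the iterate is released.

**Lemma B.1 (A flat stretch).** There is an integer $u\ge3000$ such that $\tau=ub$ satisfies

$$
0.6\le W(\tau)\le0.7,\qquad p_{\tau+30b}\ge0.9\,p_{\tau-30b},\qquad bp_\tau\ge2^{-u}.
$$

*Proof.* Write $q_u=bp_{ub}$, and let $U$ be the set of $u$ satisfying the first condition. Every $u\in U$ is at least $0.3/\delta=3000$. Since $q_u\ge W(ub)-W((u+1)b)$, we have $\sum_{u\in U}q_u\ge0.1-\delta$.

If $u$ violates the second condition, then $q_u\le q_{u-30}<10(q_{u-30}-q_{u+30})$. By telescoping, such $u$ contribute at most $600q_1\le600\delta=0.06$ to the sum. Those violating the third condition contribute at most $2^{-2999}$. Some $u\in U$ therefore violates neither. ∎

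**Lemma B.2 (A sharp drop causes oscillation).** Suppose that $A^jW(jb)$ attains its maximum over integers $j\ge0$ at $j=J$. Then $J\ge1$, and the iterates fail to converge for some function of the form (3) with condition number at most $A^{J+1}$.

*Proof.* Put $r=Jb$. Maximality gives

$$
W(r)\ge A^{-J},\qquad W(r+jb)\le A^{-j}W(r)\quad(j\ge0). \tag{5}
$$

In particular,

$$
\tfrac12W(r)\le p_r+\dots+p_{r+b-1}\le\delta. \tag{6}
$$

Take $u$ and $\tau$ from Lemma B.1. Since $W(\tau+25b)\ge0.6-25\delta>W(r)$, we have $r>\tau+25b$ and $J\ge1$. Use (3) with

$$
\varepsilon=2W(\tau)-1\in[0.2,0.4],\qquad K=\frac{32}{W(r)},\qquad\eta=\frac{2^{-u-2}}K .
$$

Its condition number is at most $1+160A^J\le A^{J+1}$.

In this proof, call a round *left-loaded* if the preceding $r-2b$ anchors lie in $[-1,-\frac12]$. Define *right-loaded* by reflection. The first round is left-loaded. We show that a left-loaded round is followed by a stiff anchor and later by a right-loaded round. By symmetry, this proves the lemma.

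Renumber time so that the given left-loaded round is round 1. Call the anchors with $s\le2b-r$ *old*. We assume nothing about their positions.

**Step 1: Crossing.** Let $1\le t\le3b$. The old anchors have total weight at most $W(r-2b)\le4\delta$. The anchors with $1\le s<t$ have total weight at most $3\delta$. By Lemma A.2(a), each of these expansions has derivative at most $7$ at $-1$. Every other term of $\Phi_t$ has derivative $-\varepsilon-1$ there. Hence $\Phi_t(-1)<0$ and $\omega_t>-1$.

**Step 2: An estimate after crossing.** Let $T$ be the first $t>3b$ with $\omega_t<\frac12$, or $T=\infty$ if there is none. For $t>3b$, define

$$
G_t=2\big(W(\tau)-W(t)\big)+\sum_{s=1}^{3b}p_{t-s}\big(v_s(1)-1\big).
$$

This equals $\varepsilon$ plus a weighted average of the value $-1$ for $s\le0$, the value $v_s(1)$ for $1\le s\le3b$, and the value $+1$ for $3b<s\le t$.

Apply Lemma A.2(d) to the old anchors and Lemma A.2(b) to all other terms. For $3b<t\le T$ and $y\in\{1,1+\eta\}$, (5) gives

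$$
|\Phi_t(y)-G_t|\le2K\eta+4K\,W(t+r-2b)\le2^{-u-1}+128A^{2-\lfloor t/b\rfloor}=:E_t. \tag{7}
$$

We have $E_t\le0.1$ for all $t>3b$. For $t\ge\tau-25b$, we have $E_t\le2^{-u}\le bp_\tau$.

**Step 3: Holding.** We claim that if $b$ consecutive anchors after time $3b$ are stiff, the last at a time $s<T$, then $T>s+r$.

Let $s<t\le\min\{T,s+r\}$. By monotonicity and (6), these $b$ anchors have total weight at least $W(r)/2$. The old anchors contribute at most $0.1$ to $\Phi_t(\frac12)$, as in (7). Lemma A.2(c) now gives

$$
\Phi_t(\tfrac12)\le0.2+6+0.1-KW(r)/4<0 .
$$

So $t\ne T$, which proves the claim.

For $3b<t\le4b$, we have $G_t\le-0.6+29\delta$. By (7) and induction, all these anchors are stiff. The claim yields $T>r>\tau+25b$.

**Step 4: Leaving the wall.** Put $P=p_{\tau-30b}$. All weights with ages within $30b$ of $\tau$ lie in $[0.9P,P]$. Since $|v_s(1)-1|\le7$, we have $|G_\tau|\le21bP$. For $|t-\tau|\le25b$, monotonicity of the weights gives

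$$
G_{t+1}-G_t\ge2p_t-7(p_{t-3b}-p_t)\ge1.1P .
$$

Let $t_*$ be the last time in this range with $G_t\le0$. Then $|t_*-\tau|\le21b$. We use (7), where $E_t\le bP$, in three ranges.

- For $t_*-2b<t\le t_*-b$, we have $G_t<-bP$. These $b$ anchors are stiff.
- For $t_*+b<t\le\tau+25b$, we have $G_t>bP$. Thus $\omega_t<1$.
- For $\tau+25b<t\le T$, we have $G_t\ge2(25b)(0.9P)-21bP>bP$. Again $\omega_t<1$.

**Step 5: Release.** Applying Step 3 to the new stiff block gives $T>t_*-b+r$. Every anchor with $t_*+b<t<T$ lies in $[\frac12,1]$, and there are at least $r-2b$ of them.

If $T$ were infinite, Lemma A.2(d) and $W(k)\to0$ would give $\Phi_t(\frac12)\to\frac\varepsilon2+1>0$, a contradiction. So $T$ is finite, and round $T$ is right-loaded. ∎

### B.3 Proof of Theorem 4.3

*Lower bound.* Let $p$ be monotone and $\kappa$-stable with buffer size $m$, and write $V=V(p)$. If $V>\delta^2/2$, the bound holds. Otherwise put $b=\lfloor\delta^2/V\rfloor-1$. Then $b\ge1$ and $b\ge\delta^2/(3V)$. By Cauchy–Schwarz,

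$$
p_0+\dots+p_b\le\sqrt{(b+1)V}\le\delta,
$$

so (4) holds. Since $W(k)=0$ for $k>m$, the maximum in Lemma B.2 is attained at some $J\le m/b$. Stability requires $\kappa<A^{J+1}\le A^{2J}$. Therefore

$$
\log\kappa\le\frac{6mV\log A}{\delta^2}\le10^{10}\,mV .
$$

*Upper bound.* FedAvg is stable and has $V=1$. For the truncated exponential weights, put $\gamma=\rho^{m+1}=(2\kappa)^{-3/2}$. Then

$$
V(p)\le p_0=\frac{1-\rho}{1-\gamma}\le\frac{3\log(2\kappa)}{m+1}\le\frac{6\log\kappa}m .
$$

It remains to prove stability. Let $F_t=\sum_{k=0}^m\rho^k\tilde f_{t-k}$, so that $F_t=\tilde f_t+\rho F_{t-1}-\gamma\tilde f_s$ with $s=t-m-1$. For $t\ge m+2$, Lemma A.1 gives

$$
M(\omega_t-\omega_{t-1})=-g+z,
$$

where $M=\rho\nabla^2F_{t-1}$, $g=\nabla f(\omega_t)$ and $z=\gamma\nabla\tilde f_s(\omega_t)$. With $\Lambda=\rho\sum_{k=0}^m\rho^k$, we have $\Lambda\mu I\preceq M\preceq\Lambda LI$.

Write $e_t=f(\omega_t)-f^*$. Convexity and Young's inequality in the norm of $M^{-1}$ give

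$$
e_t-e_{t-1}\le\langle g,M^{-1}(z-g)\rangle\le-\frac{\|g\|^2}{2\Lambda L}+\frac{\|z\|^2}{2\Lambda\mu}.
$$

Since $\|\nabla f(\omega_s)-\nabla^2f(\omega_s)(\omega_s-\omega^*)\|\le L\|\omega_s-\omega^*\|$, we have

$$
\|z\|^2\le\gamma^2L^2\big(\|\omega_t-\omega^*\|+\|\omega_s-\omega^*\|\big)^2\le\frac{4\gamma^2L^2}{\mu}(e_t+e_s).
$$

Using $\|g\|^2\ge2\mu e_t$ and $\gamma^2=1/(8\kappa^3)$, we obtain

$$
\Big(\Lambda+\frac3{4\kappa}\Big)e_t\le\Lambda e_{t-1}+\frac1{4\kappa}e_{t-m-1}.
$$

Thus $e_t$ is at most a fixed factor, smaller than one, times the maximum of the preceding $m+1$ errors. It tends to zero geometrically. ∎

### B.4 Proof of Theorem 4.5(a)

Normalize the weights as $w_k=p_k/p_0$. Let $(x_t)$ be the standard basis of $\mathbb R^{2m+1}$, indexed modulo $2m+1$. We prescribe gradients and Hessians that make $(x_t)$ an orbit, and then interpolate them.

**Gradients.** For a small $\varepsilon>0$, set $g_t=\sum_{j=-m}^ma_jx_{t+j}$. Here $a_0=1$, $a_j=0$ for $0<j<m$, and

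$$
a_m=-\frac{2+\varepsilon\sum_{k=1}^mw_k}{w_m},\qquad
a_{-k}=\varepsilon w_k-\sum_{l=1}^kw_la_{l-k}\quad(1\le k\le m).
$$

By these definitions, the vector $G_t=\sum_{k=0}^mw_k\big(g_{t-k}+\varepsilon(x_t-x_{t-k})\big)$ satisfies

$$
\langle G_t,x_t\rangle=-1,\qquad\langle G_t,x_{t-k}\rangle=0\quad(1\le k\le m). \tag{8}
$$

At $\varepsilon=0$, the number $a_{-k}$ is the coefficient of $z^k$ in $1/w(z)$, where $w(z)=\sum_kw_kz^k$. Write

$$
(1-z)w(z)=1-\sum_{k=1}^{m+1}\pi_kz^k,\qquad\pi_k=w_{k-1}-w_k .
$$

By monotonicity, $\pi$ is a probability distribution, and $\pi_{m+1}=w_m$. Let $r_k$ be the probability that a walk from $0$ with independent steps of law $\pi$ visits $k$. Then $a_{-k}=r_k-r_{k-1}$. For $1\le k\le m$ we have $r_k\le1-w_m$, because a first step of length $m+1$ skips $k$.

By continuity, for sufficiently small $\varepsilon$ we have $a_j\le1-w_m/2$ for all $j\ne0$. Equivalently,

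$$
\langle g_t,x_s-x_t\rangle\le-w_m/2\qquad(s\ne t). \tag{9}
$$

**Hessians.** Set $H_s=\varepsilon I+w_m^{-1}G_{s+m}G_{s+m}^\top$. By (8), the inner product $\langle G_{t-k+m},x_t-x_{t-k}\rangle$ equals $0$ for $0\le k<m$ and $-1$ for $k=m$. Hence

$$
\sum_{k=0}^mw_k\big(g_{t-k}+H_{t-k}(x_t-x_{t-k})\big)=G_t-G_t=0. \tag{10}
$$

**Interpolation.** For $\alpha>0$, let $\phi(y)=w_m^{-1}\alpha^2\big(\sqrt{1+y^2/\alpha^2}-1\big)$, and define

$$
q_t(x)=\langle g_t,x-x_t\rangle+\tfrac\varepsilon2\|x-x_t\|^2+\phi\big(\langle G_{t+m},x-x_t\rangle\big).
$$

At $x_t$, this function has value $0$, gradient $g_t$ and Hessian $H_t$. Since $0\le\phi(y)\le\alpha|y|/w_m$, (9) gives $q_t(x_s)\le-w_m/4$ for $s\ne t$, once $\varepsilon$ and $\alpha$ are small.

Define the smoothed maximum $\mathcal M(v)=\mathbb E\max_t(v_t+\zeta_t)$. The $\zeta_t$ are independent, with a smooth even density supported in $[-w_m/16,w_m/16]$. The function $\mathcal M$ is smooth, convex and nondecreasing in each coordinate, and its first and second derivatives are bounded. It equals $v_t$ whenever $v_t$ exceeds all other coordinates by $w_m/8$. Put

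$$
f(x)=\mathcal M\big((q_t(x))_t\big)=\tfrac\varepsilon2\|x\|^2+\mathcal M\big((q_t(x)-\tfrac\varepsilon2\|x\|^2)_t\big).
$$

Each $q_t-\frac\varepsilon2\|\cdot\|^2$ is convex with bounded first and second derivatives. Therefore $\varepsilon I\preceq\nabla^2f\preceq LI$ for some finite $L$. Moreover, $f=q_t$ near $x_t$.

Take the expansions of $f$ at $x_s$, $s\le0$, as the initial memory. Equation (10) is then the optimality condition of (1), so $\omega_t=x_t$ for all $t$. ∎

### B.5 Proof of Theorem 4.5(b)

Write $w_k=p_k/p_0=\int\rho^k\,\pi(d\rho)$, where $\pi$ is a probability measure. Define $(a_k)_{k\ge1}$ by

$$
w_k=\sum_{j=1}^ka_jw_{k-j}\qquad(k\ge1). \tag{11}
$$

We first check the classical fact that $a_1\ge a_2\ge\dots\ge0$.

Suppose that $\pi$ has finite support, and let $C(z)=\int(z-\rho)^{-1}\pi(d\rho)$. By (11), for large $|z|$,

$$
1/C(z)=z-a_1-\sum_{k\ge2}a_kz^{1-k}.
$$

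The zeros $\lambda_j$ of $C$ are simple and lie between consecutive atoms of $\pi$. The residues $1/C'(\lambda_j)$ are negative. Partial fractions therefore give $a_k=\sum_jc_j\lambda_j^{k-2}$ for $k\ge2$, with $c_j>0$ and $0<\lambda_j<1$. Also $a_2=w_2-w_1^2\le w_1=a_1$. Each $a_k$ is a polynomial in finitely many moments, so the inequalities extend to general $\pi$ by approximation. Finally, (11) gives $a_k\le w_k$, so $\sum_ka_k<\infty$.

For every integer $t$, let $F_t=\sum_{k\ge0}w_k\tilde f_{t-k}$ and $S_t=\nabla^2F_t$. The matrices $S_t$ are uniformly bounded. For $t\le0$, let $\omega_t$ denote the minimizer of $F_t$. These points are bounded by Assumption 2. Together with Lemma A.1, this gives $F_t=\frac12\|\cdot-\omega_t\|_{S_t}^2$ for all $t$.

By (11), $\sum_{k\ge1}w_k\tilde f_{t-k}=\sum_{k\ge1}a_kF_{t-k}$. For $t\ge1$, the iterate $\omega_t$ therefore minimizes

$$
\Psi_t(\omega)=f(\omega)+\tfrac12\sum_{k\ge1}a_k\|\omega-\omega_{t-k}\|_{S_{t-k}}^2 .
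$$

Since $a_{k+1}\le a_k$, we have $\Psi_{t+1}(\omega_t)\le\Psi_t(\omega_t)$. Strong convexity then gives

$$
\Psi_{t+1}(\omega_{t+1})\le\Psi_t(\omega_t)-\tfrac\mu2\|\omega_{t+1}-\omega_t\|^2 .
$$

As $\Psi_t\ge f$, the iterates are bounded and $\omega_{t+1}-\omega_t\to0$. By dominated convergence,

$$
\nabla f(\omega_t)=-\sum_{k\ge1}a_kS_{t-k}(\omega_t-\omega_{t-k})\to0 .
$$

Hence $\omega_t\to\omega^*$. ∎

### B.6 Proof of Proposition 4.7

Let the buffer hold expansions $\tilde f_i$ at points $z_i$, with Hessians $H_i$, and put $S=\sum_iH_i$. Let $x$ minimize their sum. After any round, $x$ is the latest iterate, by the argument of Lemma A.1. Write

$$
g=\nabla f(x),\qquad e=f(x)-f^*,\qquad Z=\frac1m\sum_i\big(f(z_i)-f^*\big).
$$

Primes denote values after the next round, and expectations are over the evicted index $i$. The information losses $\Delta_i=g-\nabla\tilde f_i(x)$ satisfy

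$$
\mathbb E\Delta_i=g,\qquad\mathbb E\|\Delta_i\|^2\le L^2\,\mathbb E\|x-z_i\|^2\le\frac{4L^2}\mu(e+Z).
$$

Let $\bar H$ be the average of $\nabla^2f$ over the segment from $x$ to $x'$. Optimality gives

$$
x'-x=-(S-H_i+\bar H)^{-1}\Delta_i .
$$

This inverse has norm at most $1/(m\mu)$, and it differs from $S^{-1}$ by at most $L/(m\mu)^2$. Smoothness and the inequality $\|g\|\,\mathbb E\|\Delta_i\|\le\mathbb E\|\Delta_i\|^2$ yield

$$
\mathbb Ee'\le e-\frac{\|g\|^2}{mL}+\frac{3L}{2m^2\mu^2}\mathbb E\|\Delta_i\|^2
\le\Big(1-\frac2{\kappa m}\Big)e+\frac{6\kappa^3}{m^2}(e+Z).
$$

Put $\alpha=1/(\kappa m)$. Since $m\ge24\kappa^4$, this gives $\mathbb Ee'\le(1-\frac74\alpha)e+\frac14\alpha Z$. Also $\mathbb EZ'=(1-\frac1m)Z+\frac1m\mathbb Ee'$. Combining the two,

$$
\mathbb E\Big[e'+\frac{Z'}\kappa\Big]=(1+\alpha)\,\mathbb Ee'+\Big(\frac1\kappa-\alpha\Big)Z\le\Big(1-\frac\alpha2\Big)\Big(e+\frac Z\kappa\Big).
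$$

Iterating proves the proposition, with $C_0$ equal to the initial value of $e+Z/\kappa$. ∎
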